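# WHEN CAN CAUSAL DYNAMICS BE UNMIXED? AN EXACT GRAPHICAL CRITERION AND A SHARP OBSERVATION WINDOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A measured time series may be the sum of $K$ latent processes on the same $d$ variables, each following its own linear structural equation model with $L$ lags and independent non-Gaussian noise. The existing identifiability theorem for this model assumes that the propagation columns of every noise source have already been isolated and scaled. Its hypotheses also force strongly connected graphs, $L>1$ and $K\le d$. We remove these assumptions and characterize generic identifiability for all $K$, $d$, $L$ and all graphs. The mechanisms are identifiable, for all noise laws, if and only if their graphs have no nontrivial cover by *admissible* node sets, which we define through disjoint paths and cycles. When the noise has moments of all orders, the joint law of $2L+1$ consecutive aggregate observations suffices, whatever $K$ and $d$ are, and $2L$ observations do not suffice in general. The criterion reduces to a connectivity condition for a broad class of graphs with self-loops. Deciding it is coNP-complete, already for three mechanisms and one lag.

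## 1 INTRODUCTION

Non-Gaussian noise makes the instantaneous and lagged effects of a single linear dynamical system identifiable (Shimizu et al., 2006; Hyvärinen et al., 2010). Many instruments, however, record the total output of several systems that run at once. An aggregate of $K$ systems has $Kd$ noise sources and only $d$ channels, and it carries no labels saying which sources belong together.

Anonymous (2026) formulated this problem, proposed the UCD estimator, and gave an identifiability result, their Theorem A.4. That theorem starts from the columns of a truncated overcomplete independent component analysis (OICA) of one observation. It takes as given that the truncation remainder can be ignored or conditioned on, that the scales of the columns are resolved, and that the columns are sorted by source. It then proves generic uniqueness when $L>1$, the columns are pairwise non-collinear, every source trajectory satisfies a rank condition over more than $dL$ horizons, and the mechanisms have distinct recurrences.

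These hypotheses exclude many models. The rank condition requires every variable to influence every other variable in every mechanism. Non-collinearity fails whenever $K>d$, because each mechanism has a variable with no instantaneous child, and the horizon-zero column of that variable is a coordinate vector. Some restriction is nevertheless needed: even two connected mechanisms with generic coefficients can be indistinguishable from a different pair (Example 5.3).

We determine exactly which restriction is needed, starting from the law of the aggregate alone. We first recover short pieces of the source trajectories, then join the pieces, and finally find all ways of grouping the trajectories into mechanisms. Our contributions are the following.

(i) We give a necessary and sufficient graphical condition for generic identifiability, and describe the alternative mechanisms when it fails (Theorem 4.8). The graphs and noise laws are unknown, and competing models need not be generic.

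(ii) We show that $2L+1$ consecutive observations suffice for every graph when the noise has all moments, and that this number is optimal for every $L$ (Theorems 4.3 and 5.4). For dense lag matrices the optimal number is two (Theorem 5.5).

(iii) We obtain the conclusion of Theorem A.4 from its rank and distinct-recurrence hypotheses alone, for all $L\ge1$ and with no exceptional parameter set (Corollary 5.1).

(iv) We reduce the criterion to connectivity for a broad class of graphs (Corollary 5.2), and prove that deciding it is coNP-complete (Theorem 5.6).

## 2 RELATED WORKS

**Recovering Sources and Filters.** Finite non-Gaussian mixtures determine their column directions (Kagan et al., 1973; Eriksson & Koivunen, 2004), and Wang & Seigal (2026) allow one Gaussian source. Findley (1986) and Cheng (1992) prove uniqueness of scalar non-Gaussian moving averages. Yu & Petropulu (2008) identify underdetermined convolutive systems from higher-order statistics. Gouriéroux & Jasiak (2023) identify overcomplete mixtures of independent scalar AR(1) processes. Recovery of filters from a whole process is thus an established theme, and we claim no novelty for it. Our questions are how short the window can be, and when the filters determine a unique collection of multivariate mechanisms.

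**Causal Identifiability with Latent Structure.** Geiger et al. (2015) identify the observed block of a VAR(1) model with at most as many hidden variables as observed ones. We borrow their device of filtering a process down to a finite mixture in Appendix A.1. Hoyer et al. (2008) and Salehkaleybar et al. (2020) study equivalent static models obtained by reassigning OICA columns, and our grouping problem is a dynamic counterpart. Recke et al. (2026) study identification of one VAR(1) system from its steady-state cumulants. Varambally et al. (2024) treat mixtures in which each sequence follows a single mechanism. Our graph arguments adapt ideas from structured linear systems: the determinant expansion of Coates (1959), structural controllability (Lin, 1974), and the description of generic zeros by paths and cycles (see Dion et al., 2003).

## 3 PRELIMINARIES

Fix $d,L\ge1$ and write $[d]=\{1,\dots,d\}$. Constants count as Gaussian, and *proportional* means equal up to a nonzero real constant. We write $X[I,S]$ for the submatrix of $X$ with rows $I$ and columns $S$.

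**Definition 3.1 (Mechanism).** A mechanism is a real $d\times d$ polynomial matrix
$$P(z)=I-W^{\mathsf T}-\sum_{\ell=1}^L (A^{(\ell)})^{\mathsf T}z^\ell$$
such that the graph of $W$ is acyclic and $\det P(z)\ne0$ for $|z|\le1$. The entries $W_{ij}$ and $A^{(\ell)}_{ij}$ are the effects of variable $i$ on variable $j$ at lags $0$ and $\ell$.

**Definition 3.2 (Additive model and competitor).** A model consists of mechanisms $P_1,\dots,P_K$ and mutually independent noises $\varepsilon_{s,t}$, indexed by $s\in V=[K]\times[d]$ and $t\in\mathbb Z$. For each $s$ the noises are i.i.d. and non-Gaussian, with $\mathbb E\log(1+|\varepsilon_{s,t}|)<\infty$. The *trajectory* of $s=(k,j)$ is $\psi_s(z)=P_k(z)^{-1}e_j=\sum_{h\ge0}\psi_{s,h}z^h$. The aggregate is the almost surely convergent series
$$x_t=\sum_{s\in V}\sum_{h\ge0}\psi_{s,h}\,\varepsilon_{s,t-h}.\tag{1}$$
A *competitor* is any model with the same $d$ and $L$. Its number of mechanisms $\tilde K$, its coefficients and its noise laws are otherwise arbitrary.

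**Definition 3.3 (Graph and generic coefficients).** The graph $G$ has node set $V$, and node $(k,j)$ *carries* variable $j$. Each nonzero coefficient of mechanism $k$ gives an edge $e:(k,i)\to(k,j)$ with weight $\theta_e$ and lag $\ell(e)\in\{0,\dots,L\}$. Parallel edges and lagged self-loops are allowed. Thus $G$ is a disjoint union of graphs $G_k$ on the sets $V_k=\{k\}\times[d]$. The coefficients are *generic* if the $\theta_e$ are algebraically independent over $\mathbb Q$. For every fixed $G$, this excludes a Lebesgue null set.

**Trajectories and Segments.** Put $\psi_{s,h}=0$ for $h<0$. A *$w$-segment* of a trajectory is a stack of $w$ consecutive terms. By (1), the vector $(x_1,\dots,x_w)$ is a mixture of the noises whose nonzero columns are exactly the nonzero $w$-segments. Comparing coefficients in $P_k\psi_s=e_j$ gives two properties of every model.

- **(P1)** For $h\ne0$, we have $\psi_{s,h}=M_k(\psi_{s,h-1}^{\mathsf T},\dots,\psi_{s,h-L}^{\mathsf T})^{\mathsf T}$, where $M_k=(I-W_k)^{-\mathsf T}[(A_k^{(1)})^{\mathsf T}\cdots(A_k^{(L)})^{\mathsf T}]$. In particular, a nonzero term preceded by $L$ zero terms occurs only at horizon $0$.
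- **(P2)** The *root entry* $\psi^j_{s,0}$ equals $1$. Any other nonzero entry, say at horizon $h$, is accompanied by a second nonzero entry at a horizon in $[h-L,h]$.

**Classical Tools.** We use three published results.

- If a sum of two independent variables is Gaussian, then both are Gaussian (Cramér, 1936).
- A characteristic function of the form $\exp(\text{polynomial})$ is Gaussian (Marcinkiewicz, 1939).
- Let $A\xi$ and $B\eta$ have the same law, where $\xi$ and $\eta$ each have finitely many independent non-Gaussian components. Then each nonzero column of $A$ is proportional to a column of $B$ (Kagan et al., 1973, Theorem 10.3.1). Proportional columns within one matrix can first be merged, by Cramér's theorem.

## 4 METHOD

### 4.1 PROPAGATION COLUMNS WITHOUT TRUNCATION

A window of (1) mixes infinitely many noises, so finite OICA does not apply. These noises have only finitely many laws, which lets us work with cumulants of growing order. That device goes back to Marcinkiewicz (1939) and Findley (1986).

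**Lemma 4.1 (Columns of an untruncated mixture).** *Let $X=\sum_{s\in S}\sum_{h\ge0}a_{s,h}\xi_{s,h}\in\mathbb R^n$, with $S$ finite and $\sum\|a_{s,h}\|<\infty$. Suppose the $\xi_{s,h}$ are independent and non-Gaussian, have all moments, and have laws depending only on $s$. In any two such representations of the law of $X$, the nonzero columns span the same set of lines.*

*Proof.* Pool the two representations, and now let $S$ be the disjoint union of their index sets. Throughout, $m$ is a positive even integer. Let $\kappa_s(m)$ be the $m$th cumulant of $\xi_{s,0}$, with its sign reversed for the second representation. The series converge in $L^m$, so cumulants add, and
$$\sum_s\kappa_s(m)\sum_h\langle u,a_{s,h}\rangle^m=0\qquad(u\in\mathbb R^n).$$
Powers of linear forms span the homogeneous polynomials. Hence $\kappa(m)$ lies in
$$N_m=\Big\{\kappa\in\mathbb R^S:\ \sum_s\kappa_s\sum_hF(a_{s,h})=0\text{ for all homogeneous }F\text{ of degree }m\Big\}.$$
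Let $b(m)$ be the matrix with one row for each line $v$ through the origin and entries $b_{v,s}(m)=\sum_{h:\,a_{s,h}\in v}\|a_{s,h}\|^m$. Grouping columns by lines shows that $\ker b(m)\subseteq N_m$. We prove equality for large $m$.

*Upper bound.* Fix a line $v$, a unit vector $\hat v\in v$, and $\delta>0$. Only finitely many columns outside $v$ have norm above $\delta$. Choose a product $Q$ of linear forms that vanishes on them and satisfies $Q(\hat v)=1$. For $m\ge\deg Q$, the polynomial $F(y)=Q(y)\langle\hat v,y\rangle^{m-\deg Q}$ equals $\|y\|^m$ on $v$, and $|F(y)|\le C_Q\|y\|^m$ everywhere. Therefore every $\kappa\in N_m$ satisfies
$$|(b(m)\kappa)_v|\le C_Q\|\kappa\|_\infty\sum_{\|a_{s,h}\|\le\delta}\|a_{s,h}\|^m\le C_{v,\delta}\,\delta^m\|\kappa\|_\infty.\tag{2}$$

*Lower bound.* Consider the functions $m\mapsto\sum_i\pm t_i^m$ with $t_i>0$ and $\sum_it_i<\infty$. This class is closed under sums and products, so it contains every minor of $b(m)$. After equal terms of opposite sign are cancelled, such a function is either identically zero or asymptotic to $ct^m$ with $c\ne0$ and $t>0$.

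We may assume that some column is nonzero. Choose a largest square submatrix $b_0(m)$ whose determinant is not identically zero, and let $S_0$ be its column set. For all large $m$ it is invertible, the corresponding rows span the row space of $b(m)$, and the adjugate formula gives $\|b_0(m)^{-1}\|_\infty\le C_0^m$ for a constant $C_0$.

*Comparison.* Given $\kappa\in N_m$, subtract the element of $\ker b(m)$ that agrees with $\kappa$ outside $S_0$. The difference $\kappa'$ lies in $N_m$ and is supported on $S_0$. Apply (2) to the finitely many rows of $b_0$, with $\delta=1/(2C_0)$. This gives $\|\kappa'\|_\infty\le C2^{-m}\|\kappa'\|_\infty$, with $C$ independent of $m$ and $\kappa$. So $\kappa'=0$ for large $m$, and in particular $b(m)\kappa(m)=0$.

Suppose now that a line $v$ occurs in only one representation, and put $Y=\sum_{a_{s,h}\in v}\langle\hat v,a_{s,h}\rangle\xi_{s,h}$. Its $m$th cumulant is $\pm(b(m)\kappa(m))_v$, which vanishes for large even $m$. If $Y'$ is an independent copy, the symmetric variable $Y-Y'$ has finitely many nonzero cumulants. Its moment series is then the Taylor series of an entire function $\exp(\text{polynomial})$. By symmetry and monotone convergence, its moment generating function is finite and equals that function. Marcinkiewicz's theorem makes $Y-Y'$ Gaussian. Cramér's theorem then makes each noise occurring in $Y$ Gaussian, a contradiction. □

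### 4.2 HORIZON ORDERING FROM OVERLAPPING SEGMENTS

Lemma 4.1 returns segments without scales, horizons or source labels. To join them, we need to know when segments from different mechanisms can coincide. Call two distinct nodes *twins* if they carry the same variable and neither has an outgoing edge, counting self-loops.

**Lemma 4.2 (Coincidences between trajectories).** *Let the coefficients be generic.*

*(a) If nonzero segments from two different mechanisms are proportional, each has exactly one nonzero scalar entry.*

*(b) If $s\ne s'$ and $(\psi_{s,0},\dots,\psi_{s,L})$ is proportional to $(\psi_{s',0},\dots,\psi_{s',L})$, then $s$ and $s'$ are twins. Twins have equal trajectories.*

*Proof.* For $s\in V_k$, the entry $\psi^i_{s,h}$ is the sum of the weight products of all walks from $s$ to $(k,i)$ with total lag $h$. The monomial of a walk from $s$ determines its total lag. It also determines its endpoint, by comparison of in-degrees and out-degrees. So different entries of one trajectory have no monomial in common.

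Suppose a segment has two nonzero entries $p,q$, and the corresponding entries of a proportional segment from another mechanism are $p',q'$. By genericity, $pq'=p'q$ is a polynomial identity. Specializing the weights of the second mechanism shows that $p$ is a constant multiple of $q$, which is impossible. This proves (a).

In (b), the nodes lie in different mechanisms because $P_k(0)$ is invertible. By (a), the root is the only nonzero entry up to horizon $L$, and it has the same position for both nodes. An outgoing edge would produce a second such entry. So the nodes are twins, and both trajectories equal the constant $e_j$. □

**Theorem 4.3 (Trajectory recovery from $2L+1$ observations).** *Suppose a model has generic coefficients and noise with all moments. If a competitor gives $(x_1,\dots,x_{2L+1})$ the same law, then the two models have the same set of trajectories up to proportionality.*

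*Proof.* A nonzero multiple of each competitor noise is an independent summand of a coordinate of its aggregate. So these noises also have all moments. By Lemma 4.1, the two models have the same nonzero $(2L+1)$-segments up to proportionality.

Let $\phi$ be a competitor trajectory. We show by induction on $h\ge0$ that there are $s\in V$ and $c\ne0$ with
$$\phi_n=c\,\psi_{s,n}\quad\text{for all }n\le h.\tag{3}$$
The segment $(0,\dots,0,\phi_0)$ is proportional to a true segment, which ends at horizon $0$ by (P1). This proves the case $h=0$.

Assume (3). If $\phi_{h-L+1},\dots,\phi_h$ all vanish, then $\phi_{h+1}=\psi_{s,h+1}=0$ by (P1) in both models. Otherwise there are $s'$, $c'\ne0$ and $h'\ge0$ with
$$(\phi_{h-2L+1},\dots,\phi_{h+1})=c'(\psi_{s',h'-2L+1},\dots,\psi_{s',h'+1}).\tag{4}$$
If $s$ and $s'$ lie in the same mechanism, they obey the same recurrence (P1). Then (3) and (4) give $\phi_{h+1}=c\psi_{s,h+1}$.

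If they lie in different mechanisms, Lemma 4.2(a) shows that $(\phi_{h-2L+1},\dots,\phi_h)$ has a single nonzero entry. It lies in the last $L$ terms, so the $L$ preceding terms belong to this segment and vanish. By (P2), it is the root entry of both $\psi_s$ and $\psi_{s'}$. Hence $h'=h$, and (4) covers all horizons from $0$ to $h+1$. This proves (3) at $h+1$, with $(s',c')$ in place of $(s,c)$.

Some $s$ occurs in (3) for infinitely many $h$, and $s$ determines $c$ through $\phi_0$. Thus $\phi=c\psi_s$.

Conversely, fix $s\in V$. The segment $(\psi_{s,-L},\dots,\psi_{s,L})$ is proportional to a segment of a competitor trajectory, which we now know has the form $c\psi_{s'}$. By (P1), that segment is also centered at horizon $0$. Lemma 4.2(b) gives $\psi_{s'}=\psi_s$. □

### 4.3 MECHANISM GROUPING

We next ask which sets of $d$ trajectories form a mechanism. For $J\subseteq V$, let $\mathrm{de}(J)$ be the set of nodes reachable from $J$, including $J$ itself.

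**Definition 4.4 (Linkings and admissible sets).** Let $S\subseteq D\subseteq V$ and $I\subseteq[d]$, with $|S|=|I|$. A *linking from $S$ to $I$ in $D$* is a collection of pairwise node-disjoint directed paths and cycles in $D$. The starting nodes of the paths are exactly the nodes of $S$, and their final nodes carry each variable of $I$ exactly once. Paths may have length zero, and self-loops count as cycles. The *lag* of a linking is the sum of the lags of its edges.

A set $J\subseteq V$ of size $d$ is *admissible* if the following hold with $D=\mathrm{de}(J)$.

- **(A1)** There is exactly one bijection $\mu:J\to[d]$ such that each $s\in J$ reaches a node carrying $\mu(s)$ by a path of lag $0$.
- **(A2)** Every linking from $J$ to $[d]$ in $D$ has lag $0$.
- **(A3)** For all $s\in J$ and $i\in[d]$, every linking from $J\setminus\{s\}$ to $[d]\setminus\{i\}$ in $D$ has lag at most $L$.

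These conditions will correspond to acyclicity, finite autoregressive order, and order at most $L$.

Let $P=\operatorname{diag}(P_1,\dots,P_K)$, and let $E$ be the $d\times Kd$ matrix made of $K$ identity blocks. The columns of $\Psi=EP^{-1}$ are the trajectories. Write $P_D=P[D,D]$, $E_D=E[[d],D]$ and $\Psi_D=\Psi[[d],D]$. If $D=\mathrm{de}(D)$, then $\Psi_D=E_DP_D^{-1}$.

**Lemma 4.5 (Minors and linkings).** *Let the coefficients be generic, let $S\subseteq D=\mathrm{de}(D)$, and let $|I|=|S|$. Then*
$$f_{S,I}:=\det P_D\cdot\det\Psi[I,S]=\pm\det\begin{pmatrix}P[D\setminus S,D]\\E[I,D]\end{pmatrix}.\tag{5}$$
*The coefficient of $z^\ell$ in this polynomial is nonzero if and only if there is a linking of lag $\ell$ from $S$ to $I$ in $D$.*

*Proof.* Multiply the stacked matrix on the right by $P_D^{-1}$. Its upper rows become the unit rows indexed by $D\setminus S$, and its lower rows become $\Psi[I,D]$. This proves (5).

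Now expand the stacked determinant, using $P_{v,u}=\mathbf 1_{u=v}-\sum_{e:u\to v}\theta_ez^{\ell(e)}$. In each term, a row $v\in D\setminus S$ selects either its diagonal constant or an edge into $v$. A row $i\in I$ selects a final node carrying $i$. Each column is used once.

A node that selects its diagonal constant is therefore unused. Every other node either lies in $S$ or has one incoming edge, and it either is final or has one outgoing edge. So the terms correspond bijectively to linkings, and a linking contributes $\pm\prod_e\theta_ez^{\ell(e)}$. Different linkings have different edge sets, so there is no cancellation. □

The determinant (5) might still share roots with the other minors, and such roots could cancel in the inverse. The next lemma is what rules this out.

**Lemma 4.6 (Generic ranks).** *Let the coefficients be generic and let $z_0\in\mathbb C\setminus\{0\}$.*

*(a) For every $U\subseteq V$, the kernel of $P_U(z_0)$ has dimension at most one.*

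*(b) If $D=\mathrm{de}(J)$, then $P[D\setminus J,D](z_0)$ has full row rank.*

*Proof.* As an element of $\mathbb Q[\theta,z]$, the polynomial $\det P_U$ has degree at most one in each $\theta_e$ and equals $1$ at $\theta=0$. A repeated factor cannot involve any $\theta_e$, so it divides $1$. By Gauss's lemma, $\det P_U$ is squarefree over $\mathbb Q(\theta)$. Its roots are therefore simple, which proves (a).

For (b), let $y\ne0$ be a left null vector, with support $U\subseteq D\setminus J$. Let $\mathbb F$ be the algebraic closure in $\mathbb C$ of the field generated by the weights of edges inside $U$. Since $y_U^{\mathsf T}P_U(z_0)=0$, we have $z_0\in\mathbb F$. By (a), we may rescale $y$ to have entries in $\mathbb F$.

The set $U$ is reachable from $J$ and disjoint from it, so some $v\in D\setminus U$ has an edge into $U$. Column $v$ gives
$$\sum_{u\in U}\sum_{e:v\to u}y_uz_0^{\ell(e)}\theta_e=0.$$
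This is a nontrivial linear relation over $\mathbb F$ among weights that are algebraically independent over $\mathbb F$, a contradiction. □

**Normalization.** We recall the argument of Shimizu et al. (2006). *A real square matrix can be brought to the form $(I-W)^{-\mathsf T}$, with $W$ acyclic, by permuting and rescaling columns if and only if its nonzero pattern has exactly one perfect matching. The permutation and the scales are then unique.*

Indeed, matrices of that form are exactly those that are unit triangular in some ordering of the variables, and their only perfect matching is the diagonal. Conversely, put the unique matching on the diagonal and scale it to $1$. A directed cycle of off-diagonal entries would give a second matching, so the result is unit triangular in some ordering.

**Theorem 4.7 (Sets of trajectories that form a mechanism).** *Let the coefficients be generic and let $|J|=d$. The columns of $\Psi_J$ can be permuted and rescaled to give the inverse of a mechanism if and only if $J$ is admissible. This mechanism, denoted $P^J$, is unique.*

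*Proof.* Put $D=\mathrm{de}(J)$ and $f=f_{J,[d]}$. The entry $\Psi_J(0)_{i,s}$ is nonzero exactly when $s$ reaches variable $i$ at lag $0$. By the normalization argument, (A1) is necessary and $P^J$ is unique if it exists. Assume (A1) from now on. Then $f(0)\ne0$, and $Q=\Psi_J^{-1}$ has entries
$$Q_{s,i}=\pm f_{J\setminus\{s\},[d]\setminus\{i\}}\big/f.\tag{6}$$

Suppose (A2) and (A3) hold. By Lemma 4.5, $f$ is constant and $Q$ is polynomial of degree at most $L$. It is nonsingular on the closed unit disc, because $\Psi_J$ is finite there. After normalization, $Q$ is a mechanism.

Conversely, suppose $Q$ is polynomial of degree at most $L$. It suffices to show that $f$ is constant, since Lemma 4.5 and (6) then give (A2) and (A3). Put
$$R=P[D\setminus J,D],\qquad N=QE_D-P[J,D].$$
The columns of $NP_D^{-1}$ indexed by $J$ form the matrix $Q\Psi_J-I=0$. Hence $N=XR$, where the rational matrix $X$ consists of the remaining columns of $NP_D^{-1}$.

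Suppose $f(z_0)=0$, so that $z_0\ne0$. By Lemma 4.6(b), $R$ has a rational right inverse with no pole at $z_0$. Since $N$ is polynomial, $X$ has no pole at $z_0$ either. By (5), there is $y\ne0$ with $R(z_0)y=0$ and $E_Dy=0$. Then $N(z_0)y=0$, so $P[J,D](z_0)y=0$, and therefore $P_D(z_0)y=0$.

The matrix $P_D(z_0)$ is block diagonal by mechanism, and its kernel is one-dimensional by Lemma 4.6(a). So $y$ is supported in a single mechanism. The map $E_D$ is injective on such vectors, which contradicts $E_Dy=0$. Hence $f$ has no roots and is constant. □

Equation (6) also gives the graph of $P^J$. For $(i,\ell)\ne(\mu(s),0)$, it has an edge $i\to\mu(s)$ of lag $\ell$ exactly when there is a linking of lag $\ell$ from $J\setminus\{s\}$ to $[d]\setminus\{i\}$ in $\mathrm{de}(J)$.

### 4.4 CAUSAL RECOVERY

An *admissible cover* is a list of admissible sets such that every node of $V$, or a twin of it, lies in one of the sets. A cover is *trivial* if it becomes $V_1,\dots,V_K$ after reordering the sets and replacing nodes by twins. Both notions depend only on $G$ and $L$.

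**Theorem 4.8 (Generic recovery from the aggregate alone).** *Let $K,d,L\ge1$, and consider a model with any graph $G$ and generic coefficients.*

*(a) Suppose the noise has all moments and a competitor gives $(x_1,\dots,x_{2L+1})$ the same law. Then its mechanisms are $P^{J_1},\dots,P^{J_{\tilde K}}$ for an admissible cover $J_1,\dots,J_{\tilde K}$. Without the moment assumption, the same holds with $3(K+\tilde K)dL+1$ observations.*

*(b) Let $J_1,\dots,J_{\tilde K}$ be an admissible cover. Suppose it partitions $V$, or the noise laws are infinitely divisible. Then a competitor with mechanisms $P^{J_1},\dots,P^{J_{\tilde K}}$ gives the entire aggregate process the same law.*

*(c) If every admissible cover with at most $K$ sets is trivial, then every competitor as in (a) with $\tilde K\le K$ has $\tilde K=K$ and the same parameters*
$$\{W_k,A_k^{(1)},\dots,A_k^{(L)}\}_{k=1}^K$$
*up to permutation of the mechanisms. Otherwise this conclusion fails for Laplace noise, even given the law of the entire process. If $G$ has no twins, it then fails for every choice of noise laws.*

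*Proof.* (a) By Theorem 4.3, or Lemma A.1 for the longer window, the two models have the same trajectories up to proportionality. The $d$ trajectories of a competitor mechanism are linearly independent, so they correspond to $d$ distinct nodes. By Theorem 4.7, these nodes form an admissible set $J$, and the mechanism is $P^J$. Every true trajectory occurs in the competitor, so Lemma 4.2(b) shows that these sets form a cover.

(b) For a partition, give each trajectory its original noise, rescaled to undo the normalization of $P^J$. The sum (1) is unchanged.

For a general cover, group the nodes into classes of twins, with singletons for the other nodes. A class $C$ enters (1) only through its common trajectory and the noise $\sum_{s\in C}\varepsilon_{s,t}$. This noise is infinitely divisible, and it is non-Gaussian by Cramér's theorem. If the cover uses $C$ a total of $r\ge1$ times, write its law as that of a sum of $r$ i.i.d. variables, and give one to each use, rescaled as before. These variables are non-Gaussian and inherit the logarithmic moment. The law of (1) is unchanged.

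(c) We have $P^{V_k}=P_k$. By Lemma 4.2(b) and uniqueness of the normalization, $P^J=P^{J'}$ exactly when $J$ and $J'$ agree up to twins. So a cover gives the true parameters exactly when it is trivial. Now apply (a) and (b). Laplace laws are infinitely divisible, and without twins any cover by at most $K$ sets is a partition. □

The restriction $\tilde K\le K$ in (c) cannot be dropped, since a mechanism with Laplace noise splits into two copies of itself. When the criterion holds, $K$ is identified as the smallest number of mechanisms that fits the aggregate.

## 5 CONSEQUENCES AND SHARPNESS

### 5.1 CLASSES OF MECHANISMS

**Full-rank trajectories.** We first revisit Theorem A.4 of Anonymous (2026), using their idea of grouping sources by the recurrence matrix $M_k$.

**Corollary 5.1 (Recovery at every parameter value).** *Suppose $M_1,\dots,M_K$ are distinct and the $L$-segments of each trajectory span $\mathbb R^{dL}$. Then every competitor with $\tilde K\le K$ and the same law of $6KdL+1$ consecutive observations has the same parameters up to permutation. Neither genericity nor finite moments are required. With generic coefficients and all moments, $2L+1$ observations suffice.*

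*Proof.* The trajectories agree by Lemma A.1 or Theorem 4.3. If a competitor mechanism contains a trajectory from $V_k$, then (P1) and the spanning condition force its recurrence matrix to be $M_k$. So all its trajectories come from $V_k$, and it equals $P_k$ by uniqueness of the normalization. Every $k$ occurs, and $\tilde K\le K$. □

**Sparse graphs with self-loops.** Let $\lambda(v)$ be the largest lag of a self-loop at $v$. A *transversal* is a set of nodes carrying each variable exactly once.

**Corollary 5.2 (A connectivity criterion).** *Suppose every node has a self-loop, and $\lambda(u)+\lambda(v)>L$ for every lag-zero edge $u\to v$. Then the admissible covers with at most $K$ sets are exactly the partitions of $V$ into transversals that are unions of weakly connected components of $G$. In particular, the criterion of Theorem 4.8(c) holds if at most one $G_k$ fails to be weakly connected.*

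The inequality is automatic if $L=1$, if there are no instantaneous edges, or if every node has a self-loop of lag $L$.

*Proof.* A transversal $J$ with $\mathrm{de}(J)=J$ is admissible by Theorem 4.7, since then $\Psi_J^{-1}=P[J,J]$ up to relabeling.

Conversely, let $J$ be admissible. By (A1), $f_{J,[d]}(0)\ne0$, so there is a lag-zero linking from $J$ to $[d]$. It has no cycles. It uses every node of $\mathrm{de}(J)$, because adding a self-loop at an unused node would violate (A2).

Suppose one of its paths contains an edge $u\to v$. Deleting that path and adding the longest self-loops at $u$ and $v$ gives a linking that violates (A3). So all paths have length zero, and $J=\mathrm{de}(J)$ is a transversal.

There are no twins, so a cover with at most $K$ sets is a partition. All its parts are closed under descendants exactly when no edge joins two parts. □

**Example 5.3 (Connected mechanisms that cannot be unmixed).** Let $d=K=2$. Give each node $(k,j)$ a lag-one self-loop, and call the resulting diagonal entry $p_{kj}(z)$. Add an instantaneous edge $1\to2$ of weight $a$ to $G_1$, and an instantaneous edge $2\to1$ to $G_2$. For $J=\{(2,1),(1,1)\}$,
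$$\big[\psi_{(2,1)}\ \ a^{-1}\psi_{(1,1)}\big]^{-1}=\begin{pmatrix}p_{21}&-p_{21}p_{12}/a\\0&p_{11}p_{12}\end{pmatrix}.$$
This is a mechanism with two lags, and by symmetry the complement of $J$ gives one too. The model is identifiable when $L=1$, by Corollary 5.2. When $L=2$, it is not identifiable for any noise laws. Thus allowing one extra lag can destroy identifiability.

### 5.2 EFFECT OF WINDOW LENGTH

**Theorem 5.4 (Optimality of $2L+1$).** *For every $L\ge1$ there is a graph with $K=2$ and $d=3$ that satisfies the criterion of Theorem 4.8(c) and has the following property. For all generic coefficients, there are Laplace noises for which a competitor with two mechanisms and different parameters gives $(x_1,\dots,x_{2L})$ the same law.*

*Proof.* Let $G_k$ be the chain $1\to2\to3$, with weights $a_k,b_k$ and both edges of lag $L$. By (A1), an admissible set is a transversal $\{(k,1),(k',2),(k'',3)\}$. If $k\ne k'$, the path $(k,1)\to(k,2)\to(k,3)$ and the length-zero path at $(k',2)$ form a linking of lag $2L$, which violates (A3). So $k=k'$. Since $(1,3)$ and $(2,3)$ are twins, the criterion holds.

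Choose the Laplace scales so that $\zeta_{k,t}=a_k\varepsilon_{(k,1),t}$ has the same law for $k=1,2$. Form a competitor by exchanging $b_1$ with $b_2$, and the noise of $(1,2)$ with that of $(2,2)$. The only change in (1) is that
$$e_1+a_ke_2z^L+a_kb_ke_3z^{2L}\quad\text{becomes}\quad e_1+a_ke_2z^L+a_kb_{3-k}e_3z^{2L}.$$
For a noise at time $t\ge1$, the changed term falls after the window $1,\dots,2L$. For $t\le0$, the term $e_1$ falls before the window, and the change amounts to exchanging $\zeta_{1,t}$ with $\zeta_{2,t}$. So the law of the window is unchanged. □

**Theorem 5.5 (Two observations for denser graphs).** *Suppose every node has a lag-one self-loop and an edge of lag $0$ or $1$ to a different node. With generic coefficients and noise having all moments, Theorems 4.3 and 4.8 hold with two observations in place of $2L+1$. One observation does not suffice when the noise is symmetric.*

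*Proof.* The self-loops make $\psi_{s,h}$ nonzero for all $h\ge0$. We claim that for $h\ge1$ it is proportional to no $\psi_{s',h'}$ with $(s',h')\ne(s,h)$.

Across mechanisms this follows from Lemma 4.2(a), because $\psi_{s,h}$ has at least two nonzero entries. Within a mechanism, genericity reduces the claim to finding one choice of weights at which the two vectors are independent. For different nodes, set the lag-one self-loops to $1$ and all other weights to $0$. This gives different coordinate vectors. For a single node, also give weight $1$ to an edge $j\to i$ with $i\ne j$ and lag $\ell\le1$. Then $\psi_{s,h}=e_j+(h+1-\ell)e_i$, and these vectors are pairwise independent. The claim follows.

By Lemma 4.1, the two models have the same nonzero $2$-segments up to proportionality. Let $\phi$ be a competitor trajectory. The segment $(0,\phi_0)$ shows that $\phi_0$ is proportional to a true horizon-zero vector. The claim then forces $(\phi_0,\phi_1)=c(\psi_{s,0},\psi_{s,1})$ for some $s$ and $c$. Applying the claim to each later segment gives $\phi=c\psi_s$ by induction. Conversely, the segment $(\psi_{s,1},\psi_{s,2})$ occurs in the competitor, and by the claim it can only come from a multiple of $\psi_s$. The proof of Theorem 4.8 now applies unchanged.

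Finally, replacing every $P_k(z)$ by $P_k(-z)$ changes the parameters and multiplies $\psi_{s,h}$ by $(-1)^h$. For symmetric noise this preserves the law of $x_1$. □

The last observation shows that the column normalization assumed in Theorem A.4 cannot in general be obtained from the law of a single observation.

### 5.3 COMPUTATIONAL COST OF THE CRITERION

The criterion quantifies over covers. Unless $\mathrm P=\mathrm{NP}$, no equivalent criterion can be checked in polynomial time.

**Theorem 5.6 (Complexity).** *Admissibility of a given set is decidable in polynomial time. Deciding the criterion of Theorem 4.8(c) is coNP-complete, even for $K=3$, $L=1$ and no instantaneous edges.*

*Proof.* Condition (A1) asks whether a perfect matching is unique. By the proof of Lemma 4.5, linkings are perfect matchings between the rows and columns of the stacked matrix in (5). So (A2) and (A3) are maximum-weight matching problems, with lags as weights. A nontrivial cover with at most $K$ sets is therefore a polynomially checkable certificate of failure.

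For hardness, let $\Gamma$ be an undirected graph without isolated vertices, with a given proper $3$-coloring. Take its edges as the variables, and give every node of $V$ a lag-one self-loop. For each vertex of color $k$, join its incident edges by a directed path of lag-one edges in $G_k$. Each variable $uv$ then lies in three components of $G$: that of $u$, that of $v$, and a singleton in the third mechanism.

Distributing these components among three transversals is the same as properly $3$-coloring $\Gamma$. By Corollary 5.2, the criterion holds exactly when the given coloring is unique up to renaming colors.

Now let $H$ be a connected graph with at least one edge. Let $\Gamma$ have vertices $(u,c)$, with $u$ a vertex of $H$ and $c\in[3]$. Join $(u,c)$ to $(v,c')$ when $uv$ is an edge of $H$ and $c\ne c'$. Color $\Gamma$ by its second coordinate. If $H$ is $3$-colorable, the first coordinate provides an inequivalent coloring. If it is not, $\Gamma$ is uniquely $3$-colorable, by the theorem of Greenwell & Lovász (1974). Since $3$-colorability is NP-complete (Garey et al., 1976), the result follows. □

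## 6 CONCLUSION

Generic identifiability of a sum of linear non-Gaussian mechanisms is decided by the admissible covers of its graph. For noise with all moments, the law of $2L+1$ consecutive observations is enough, independently of the number of variables and mechanisms, and no shorter window works for all identifiable graphs. No measurement of a latent state is needed.

These statements concern population laws and do not bound the sample size. We have not determined the optimal window for heavy-tailed noise, and our results do not cover Gaussian noise or nonlinear mechanisms.

## REFERENCES

Anonymous. Unmixing causal dynamics: Learning latent mechanisms from aggregate time series. Submission to ICLR 2027, 2026.

Q. Cheng. On the unique representation of non-Gaussian linear processes. *Annals of Statistics*, 20(2):1143–1145, 1992.

C. L. Coates. Flow-graph solutions of linear algebraic equations. *IRE Transactions on Circuit Theory*, 6, 1959.

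H. Cramér. Über eine Eigenschaft der normalen Verteilungsfunktion. *Mathematische Zeitschrift*, 41, 1936.

J.-M. Dion, C. Commault, and J. van der Woude. Generic properties and control of linear structured systems: A survey. *Automatica*, 39, 2003.

J. Eriksson and V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 11(7):601–604, 2004.

D. F. Findley. The uniqueness of moving average representations with independent and identically distributed random variables for non-Gaussian stationary time series. *Biometrika*, 73, 1986.

M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1, 1976.

P. Geiger, K. Zhang, M. Gong, D. Janzing, and B. Schölkopf. Causal inference by identification of vector autoregressive processes with hidden components. In *International Conference on Machine Learning*, 2015.

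C. Gouriéroux and J. Jasiak. Dynamic deconvolution and identification of independent autoregressive sources. *Journal of Time Series Analysis*, 44:151–180, 2023.

D. Greenwell and L. Lovász. Applications of product colouring. *Acta Mathematica Academiae Scientiarum Hungaricae*, 25, 1974.

P. O. Hoyer, S. Shimizu, A. J. Kerminen, and M. Palviainen. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *International Journal of Approximate Reasoning*, 49, 2008.

A. Hyvärinen, K. Zhang, S. Shimizu, and P. O. Hoyer. Estimation of a structural vector autoregression model using non-Gaussianity. *Journal of Machine Learning Research*, 11:1709–1731, 2010.

A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

C.-T. Lin. Structural controllability. *IEEE Transactions on Automatic Control*, 19, 1974.

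J. Marcinkiewicz. Sur une propriété de la loi de Gauss. *Mathematische Zeitschrift*, 44, 1939.

C. O. Recke, S. Lumpp, N. Kushnerchuk, J. Oldekop, J. Li, J. I. Coons, and E. Robeva. Identifiability in graphical discrete Lyapunov models. arXiv:2601.21818, 2026.

S. Salehkaleybar, A. Ghassami, N. Kiyavash, and K. Zhang. Learning linear non-Gaussian causal models in the presence of latent variables. *Journal of Machine Learning Research*, 21, 2020.

S. Shimizu, P. O. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7, 2006.

S. Varambally, Y.-A. Ma, and R. Yu. Discovering mixtures of structural causal models from time series data. In *International Conference on Machine Learning*, 2024.

K. Wang and A. Seigal. Identifiability of overcomplete independent component analysis. *Bernoulli*, 32(3):1713–1736, 2026.

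Y. Yu and A. P. Petropulu. PARAFAC-based blind estimation of possibly underdetermined convolutive MIMO systems. *IEEE Transactions on Signal Processing*, 56(1):111–124, 2008.

## A APPENDIX

### A.1 NOISE WITHOUT FINITE MOMENTS

The following routine lemma combines finite OICA with the filtering device of Geiger et al. (2015).

**Lemma A.1 (Trajectories from a longer window).** *Put $n=(K+\tilde K)dL$. If any model and a competitor give $(x_1,\dots,x_{3n+1})$ the same law, they have the same set of trajectories up to proportionality.*

*Proof.* Let $q(z)=\sum_iq_iz^i$ be the product of the determinants of all mechanisms of both models. Then $q(0)=1$ and $\deg q\le n$. For every trajectory $\psi$ of either model, the adjugate formula shows that $g=q\psi$ is a polynomial of degree at most $n$, with $g_0\ne0$.

Put $y_t=\sum_iq_ix_{t-i}$. The vector $(y_{n+1},\dots,y_{3n+1})$ has the same law in both models. It is a finite mixture whose nonzero columns are the nonzero $(2n+1)$-segments of the polynomials $g$.

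By the theorem of Kagan et al. (1973), each column $(0,\dots,0,g_0,\dots,g_n)$ of one model, with $n$ leading zeros, is proportional to a segment of some $\tilde g$ of the other. Since $\tilde g_0\ne0$ and $\deg\tilde g\le n$, the only nonzero coefficient of $\tilde g$ preceded by $n$ zeros is $\tilde g_0$. So $g$ and $\tilde g$ are proportional, and dividing by $q$ completes the proof. □
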